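# Binning in Any Fixed Dimension at Nearly Univariate Cost

Claude

*Autonomous unpublished manuscript*

The cost of approximating a kernel density estimator by binning is studied for the normal kernel, data in a cube of fixed dimension $d$, and a tolerance $e^{-L}$ with $L\to\infty$. Product rules update of the order of $L^d$ counters for each observation. We construct a linear rule that updates only $L^{1+o(1)}$, while its total number of counters is within a factor $L^{o(1)}$ of the least possible. Its weights do not depend on the data. With that many counters, every linear rule with such weights needs $L^{1-o(1)}$ updates, and every linear rule whatever needs $L^{d/(d+1)-o(1)}$. The construction also applies to nonuniform Fourier sums. The results are asymptotic, and the constants are too large for practical use.

*Key words and phrases:* binning rules, minimum grid size, nonuniform fast Fourier transform, polynomial interpolation, sunflowers.

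## 1. Introduction

Binning is the standard way of computing a kernel density estimator from a large sample; see Silverman (1982) and Wand (1994). Each observation is shared among several counters, and the estimator is then assembled from the counts. There are two costs: the total number $M$ of counters, and the number $k$ that one observation updates.

Hall and Wand (1996) showed how the choice of rule governs the error, and calculated the grid size needed for a prescribed accuracy. Their comparison reveals a conflict between the two costs. Linear binning needs a smaller grid than simple binning, but in $d$ dimensions it raises $k$ from $1$ to $2^d$; see also Holmström (2000).

The conflict sharpens as the tolerance $\epsilon$ decreases. Put $L=\log(1/\epsilon)$. Rules of high order keep the grid near its minimum size by using about $L$ points along each axis, and hence about $L^d$ in all. Up to logarithmic factors, the same power occurs in the fast Gauss transform of Greengard and Strain (1991) and in the nonuniform fast Fourier transform (Dutt and Rokhlin, 1993; Ruiz-Antolín and Townsend, 2018). Better univariate windows (Barnett, 2021; Boström, Tornberg, and af Klinteberg, 2026) improve its coefficient but leave the exponent unchanged.

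In this article we show that the exponent $d$ is unnecessary. In every fixed dimension, $L^{1+o(1)}$ updates suffice with a number of counters that is minimal up to a factor $L^{o(1)}$. Meeting both requirements at once is the difficulty. Results for rules of fixed order, in which the bin width tends to zero, do not address it, because they spend a power of $1/\epsilon$ counters where a power of $L$ is enough.

Section 2 defines the class of rules, and Section 3 gives the construction. Each observation is lifted to a lattice in a space of higher dimension. It is then moved to a few points near the origin by operations on its digits that preserve moments exactly. The architecture follows the work of Kedlaya and Umans (2011) on polynomials over finite fields, with which it is compared in Section 3.5.

Section 4 gives lower bounds that require no locality, translation invariance, or restriction on the size of the weights. Section 5 draws the conclusions for minimum grid size and cost. Proofs are in the appendices.

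## 2. Binning Rules and Their Cost

### 2.1. *Linear Rules*

Let $X_1,\dots,X_n$ lie in $[0,1]^d$, let $K$ be the standard $d$-variate normal density, and let $0<h\le1$. The unbinned estimator is

$$\hat f(x)=n^{-1}\sum_{l=1}^nK_h(x-X_l),\qquad K_h(u)=h^{-d}K(u/h).$$

A *linear rule* with $M$ counters and $k$ updates consists of measurable addresses $a_i:[0,1]^d\to\{1,\dots,M\}$ and weights $w_i:[0,1]^d\to\mathbf R$, for $1\le i\le k$, together with functions $\psi_1,\dots,\psi_M\in L^2(\mathbf R^d)$. An observation $X$ adds $w_i(X)$ to counter $a_i(X)$ for each $i$. If $S_1,\dots,S_M$ are the final counts, the binned estimator is

$$\tilde f(x)=n^{-1}\sum_{j=1}^MS_j\psi_j(x). \tag{2.1}$$

The estimators of Hall and Wand (1996) have one counter at each grid point, with $\psi_j$ the kernel centred there. Definition (2.1) also covers modified kernels, irregular grids and local series expansions.

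We say that the rule has *constant weights* if no $w_i$ depends on $X$. Its counts are then a fixed linear combination of $k$ histograms, whose bins need not be connected. Simple binning is the basic example.

### 2.2. *Conventions*

Throughout, $d$ is fixed, $\epsilon=e^{-L}$, and $L$ exceeds a sufficiently large constant depending only on $d$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. All $o(1)$ terms refer to $L\to\infty$ and are uniform in $n$ and $h$. Put

$$M_0=(L+L^{1/2}h^{-1})^d,\qquad \omega(L)=\exp\{C(\log L)^{1/2}\log\log L\}.$$

Note that $\omega(L)=L^{o(1)}$. We shall see that $M_0$ is essentially the minimum number of counters.

An *operation* is an arithmetic operation, a comparison, the taking of an integer part, or an access to an array.

## 3. A Rule with Nearly Univariate Cost

### 3.1. *Binning by Digits*

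Suppose that every coordinate of a vector $y$ is a two-digit decimal number, and write $y=y_0+10y_1$ with $y_0$ and $y_1$ the vectors of digits. If $F$ is a quadratic polynomial, then $F(y_0+uy_1)$ is quadratic in $u$. Extrapolating from $u=0,1,2$ to $u=10$ gives

$$F(y)=36F(y_0)-80F(y_0+y_1)+45F(y_0+2y_1).$$

Thus a point of $\{0,\dots,99\}^m$ can be replaced by three points of $\{0,\dots,27\}^m$ without altering any moment of order two or less. Neither the number of points nor the weights depend on $m$ or $y$. Repetition of this device, with suitably chosen bases, leads to the following result.

**Lemma 1.** *Let $q\ge1$ and $\ell\ge2$ be integers, and put*

$$g=\lceil\log_2(2q\ell)\rceil,\qquad \bar k=\ell\,(4q)^{2\log_2g+5}.$$

*For some $k\le\bar k$ there are integers $w_1,\dots,w_k$ and maps $\tau_1,\dots,\tau_k$ from $\{0,\dots,2^\ell-1\}$ to $\{0,\dots,8q\}$ with the following property. For every $m$, every polynomial $F$ in $m$ variables of total degree at most $q$, and every $y\in\{0,\dots,2^\ell-1\}^m$,*

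$$F(y)=\sum_{i=1}^kw_iF\{\tau_i(y)\}, \tag{3.1}$$

*where $\tau_i$ acts on each coordinate. The points $\tau_i(y)$ can all be found in $O(m\bar k)$ operations, and each $w_i$ has $O(q\ell g\log g)$ binary digits.*

The proof is in Appendix A. One use of the device would leave coordinates with at least about $\ell^{1/2}$ digits, and so far too many counters. Reducing them to size $8q$ takes about $2\log_2 g$ uses, each costing an extra factor of order $q$. The lemma is therefore efficient only for polynomials of low degree.

### 3.2. *Lifting the Observation*

Accurate binning requires moments of degree comparable with $L$. We lower the degree by adding variables.

Let $D\ge2$ and $r\ge1$ be integers, and put

$$\mathcal I=\{0,\dots,D-1\}^d,\quad b=\lceil D^{1/r}\rceil,\quad m=dr,\quad q=m(b-1),\quad \Lambda=2^{\ell-1}.$$

For $z\in[0,1]^d$ let $y(z)$ be the $m$-vector with coordinates

$$y_{it}(z)=\lfloor\Lambda z_i^{\,b^t}\rfloor,\qquad 1\le i\le d,\quad 0\le t<r.$$

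For $\beta\in\mathcal I$ write $\beta_i=\sum_{t<r}\beta_{it}b^t$ in base $b$, and define

$$F_\beta(y)=\prod_{i,t}(y_{it}/\Lambda)^{\beta_{it}}.$$

This polynomial has total degree at most $q$. At $y(z)$ it is a product of at most $q$ numbers in $[0,1]$, each rounded by at most $\Lambda^{-1}$. Hence

$$|F_\beta\{y(z)\}-z^\beta|\le q/\Lambda. \tag{3.2}$$

### 3.3. *The Binned Estimator*

Put $B=11^d$. Take $D$ to be the least integer for which

$$d\,2^{d+2-D}\exp(6dB^2L)\le\epsilon. \tag{3.3}$$

Take $r=\lceil(\log L)^{1/2}\rceil$, and let $\ell$ be the least integer for which $q/\Lambda\le(2B)^{-D}$. Partition $[0,1]^d$ into cubical blocks of side

$$\rho=1/\lceil h^{-1}L^{-1/2}\rceil,$$

each labelled by its lower corner $x_0$. Give each block one counter $S_{x_0,v}$ for each $v\in\{0,\dots,8q\}^m$.

The rule is as follows. An observation $X=x_0+\rho z$ in block $x_0$ adds $w_i$ to the counter of that block with index $\tau_i\{y(z)\}$, for $1\le i\le k$. Here $w_i$ and $\tau_i$ are those of Lemma 1.

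Once all the data are binned, the counts are transferred to an ordinary grid of spacing $\delta=\rho/D$. Let $\lambda_j(z)=\sum_{\beta\in\mathcal I}\lambda_{j\beta}z^\beta$, for $j\in\mathcal I$, be the product Lagrange polynomials for the nodes $j/D$. Define

$$N_{x_0,j}=\sum_{\beta\in\mathcal I}\lambda_{j\beta}\sum_vF_\beta(v)S_{x_0,v},\qquad
\tilde f(x)=n^{-1}\sum_{x_0}\sum_{j\in\mathcal I}N_{x_0,j}K_h(x-x_0-j\delta). \tag{3.4}$$

This is of the form (2.1). It is also a binned estimator of the familiar kind, with the original kernel and an equally spaced grid. The counts $N_{x_0,j}$ closely approximate those of a product rule that would have cost $D^d$ updates for each observation.

**Theorem 1.** *In the setting of Section 2, the rule just described has constant integer weights and satisfies*

$$M\le M_0\,\omega(L),\qquad k\le L\,\omega(L). \tag{3.5}$$

*For every $n$ and every sample in $[0,1]^d$,*

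$$\sup_x|\tilde f(x)-\hat f(x)|\le\epsilon h^{-d},\qquad \int(\tilde f-\hat f)^2\le\epsilon^2h^{-d}. \tag{3.6}$$

*The grid in (3.4) has at most $CM_0$ points, and its counts can be computed from the sample in $(n+M_0)L\,\omega(L)$ operations.*

The proof is in Appendix B. It shows that the same counts also give (3.6) for every larger bandwidth.

### 3.4. *Application to Nonuniform Fourier Sums*

The proof uses only the analyticity and growth of the kernel, so it applies to complex exponentials as well. Let $H\ge L$ be an integer. Let $\Phi$ be the matrix with entries $\exp(2\pi\mathrm i\,\nu\cdot X_l)$, with rows indexed by $\nu\in\{-H,\dots,H\}^d$ and columns by $l$.

**Theorem 2.** *For any points $X_1,\dots,X_n$ in $[0,1]^d$, the matrix $\Phi$ agrees to within $\epsilon$ in every entry with a product $\Psi S$. The factor $\Psi$ does not depend on the points. The factor $S$ has at most $H^d\omega(L)$ rows, and its $l$th column depends only on $X_l$ and has at most $L\,\omega(L)$ nonzero entries. The product, or its transpose, can be applied to a vector in*

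$$CH^d\log H+(n+H^d)L\,\omega(L)$$

*operations.*

The corresponding count for the usual algorithm is of order $H^d\log H+nL^d$; see Barnett (2021, Section 1). For $d\ge2$, Theorem 2 lowers the exponent in the cost per point from $d$ to $1+o(1)$.

### 3.5. *Comparison with Kedlaya and Umans* (2011) *and Later Work*

Kedlaya and Umans (2011) showed that a polynomial over a finite field can be evaluated from a few entries of a table of nearly minimal size. They lower the degree by the inverse Kronecker substitution, which is the lifting of Section 3.2 without the rounding. They then reduce the argument recursively modulo small primes and apply the Chinese remainder theorem. Both the lifting and the idea of recursive reduction are taken from their paper.

Bhargava, Ghosh, Kumar, and Mohapatra (2022) obtained an algebraic counterpart in small characteristic by interpolating along curves. Ghosh, Harsha, Herdade, Kumar, and Saptharishi (2023) extended the modular method to approximate evaluation of real polynomials in nearly linear time.

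Modular methods could also be used to accelerate kernel sums. They involve rounding the coefficients and reducing them modulo primes, however, and so do not give a linear rule or a sparse factorization. The new ingredient here is (3.1), which performs the reduction linearly in characteristic zero. It replaces residues by values of the polynomial formed from the digits, as in the multiplication algorithm of Toom (1963). Recovering a value of a polynomial from its values along a curve is a familiar idea; see Beaver and Feigenbaum (1990).

## 4. Lower Bounds for Linear Rules

### 4.1. *Mean Squared Accuracy*

For the lower bounds we ask only for accuracy on average. Suppose that, for some $n$, the observations are independent with a density $f\ge f_0>0$ on $[0,1]^d$, and that

$$E\int(\tilde f-\hat f)^2\le f_0\,\epsilon^2(nh^d)^{-1}. \tag{4.1}$$

A rule satisfying (3.6) for every sample satisfies (4.1) with $n=1$ and $f$ uniform.

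**Theorem 3.** *In the setting of Section 2, let a linear rule with $M$ counters and $k$ updates satisfy (4.1).*

(i) *We have $M\ge c\,(L/\log L+L^{1/2}h^{-1})^d$.*

(ii) *If the address vector $(a_1,\dots,a_k)$ takes at most $P$ values on each cube of side $h$, then*

$$k\ge c\,\{L/\log(PL)\}^d.$$

(iii) *If at most $s$ of the $k$ weights are nonconstant, then*

$$k\,(s+1)^{1/d}\ge c\,L/\log(L+Mh^d).$$

The proof is in Appendix C.

### 4.2. *Interpretation*

Part (i) shows that $M\ge cM_0/(\log L)^d$ always, and that $M\ge cM_0$ when $h\le L^{-1/2}$. The number of counters in Theorem 1 is therefore minimal up to a factor $L^{o(1)}$.

Part (ii) explains why conventional rules all have exponent $d$. Their addresses are determined by the cell or simplex containing the observation, so on a grid of nearly minimal size $P$ is at most a power of $L$. No choice of window or stencil shape can then bring $k$ below $L^{d-o(1)}$. The rule of Section 3 escapes because its addresses depend on all the significant digits of the observation.

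Part (iii) has no such restriction. Taking $s=0$ covers constant weights, and taking $s=k$ covers every linear rule. Its proof adapts the cell-sampling method for data structures (see Larsen, 2012), combined with a strong form of the sunflower lemma. Sunflowers were used for a related purpose by Gál and Miltersen (2007).

## 5. Minimum Grid Size and Cost

Fix $A>0$, and consider linear rules that satisfy (3.6) with $M\le M_0L^A$. For these, $\log(L+Mh^d)=O(\log L)$, and Theorems 1 and 3 give Table I. The upper bound in its first row is attained by the product rule with weights $\lambda_j$, as Appendix B shows.

**TABLE I.** Least Number of Updates per Observation with at Most $M_0L^A$ Counters

| Class of linear rules | Lower bound | Upper bound |
|---|---|---|
| At most $L^A$ address vectors on each cube of side $h$ | $L^{d-o(1)}$ | $CL^d$ |
| Constant weights | $L^{1-o(1)}$ | $L^{1+o(1)}$ |
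| All | $L^{d/(d+1)-o(1)}$ | $L^{1+o(1)}$ |

For constant weights the exponent is exactly $1$ in each dimension. For unrestricted weights, $1$ is the smallest exponent valid in all dimensions. In a given dimension we have not closed the gap between $d/(d+1)$ and $1$.

Hall and Wand (1996) measured accuracy by the ratio

$$\mathrm{RMISE}=E\int(\tilde f-\hat f)^2\Big/E\int(\hat f-f)^2.$$

Suppose that $f$ is a fixed density bounded away from zero on the cube, and that the denominator is of exact order $(nh^d)^{-1}$. Then $\mathrm{RMISE}\le\alpha$ follows from (3.6) with $\epsilon^2$ a small multiple of $\alpha/n$. Conversely, it implies (4.1) with $\epsilon^2$ a multiple of $\alpha$. Hence, as $\alpha\to0$ with $\alpha\le n^{-1}$, Table I also holds for this criterion with $L=\log(1/\alpha)$. This includes the case of fixed $n$ and $h$.

These conclusions concern orders of magnitude. The factor $\omega(L)$ is enormous at ordinary tolerances, and the weights are signed integers with up to $L^{1+o(1)}$ digits. Linear binning remains the sensible choice for routine density estimation.

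## APPENDIX A: Proof of Lemma 1

We first describe one step. Given integers $Q\ge2$ and $t\ge1$, write each coordinate of $y$ in base $Q$, allowing the leading digit to be unrestricted. Thus $y=\sum_{j=0}^ty_jQ^j$, where the $y_j$ are vectors of nonnegative integers whose entries are less than $Q$ for $j<t$.

Put $\gamma_y(u)=\sum_jy_ju^j$. Then $F\{\gamma_y(u)\}$ has degree at most $qt$ in $u$, and $\gamma_y(Q)=y$. Lagrange interpolation gives

$$F(y)=\sum_{u=0}^{qt}\kappa_uF\{\gamma_y(u)\},\qquad
\kappa_u=\prod_{\substack{0\le v\le qt\\ v\ne u}}\frac{Q-v}{u-v}=(-1)^{qt-u}\binom Qu\binom{Q-u-1}{qt-u}. \tag{A.1}$$

The $\kappa_u$ are integers that do not depend on $F$, $m$ or $y$, and $|\kappa_u|\le\max(Q,qt)^{qt}$. The map $y\mapsto\gamma_y(u)$ acts on each coordinate in the same way.

Applying another such identity to every term on the right of (A.1) preserves the form (3.1). The numbers of terms multiply, and so do the weights. We use two sequences of steps.

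*First sequence.* Put $p_j=\lceil\ell^{2^{-j}}\rceil$ and $J=\lceil\log_2\log_2\ell\rceil$. Then $p_{j-1}\le p_j^2$ and $p_J=2$. We claim that after $j$ steps every coordinate is less than $2^{4gp_j}$. This is true for $j=0$.

At step $j$ write $p=p_j$, and take $Q=2^{2gp}$ and $t=2p-1$. The incoming coordinates are less than $2^{4gp^2}=Q^{t+1}$, so all digits are less than $Q$. The nodes satisfy $u\le qt<2q\ell\le2^g$. Each coordinate of $\gamma_y(u)$ is therefore less than

$$Q\sum_{i<2p}2^{gi}<2^{4gp},$$

which proves the claim.

Step $j$ has at most $2qp_j\le4q\ell^{2^{-j}}$ terms. So after $j$ steps the number of terms is at most

$$(4q)^j\ell^{1-2^{-j}}. \tag{A.2}$$

After $J$ steps all coordinates are less than $2^{8g}$.

*Second sequence.* Suppose that all coordinates are at most $V$, where $V\ge4q$. Take $t=1$ and $Q=\lceil(qV)^{1/2}\rceil$. This step has $q+1$ terms, and the new coordinates are at most

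$$Q-1+qV/Q\le2(qV)^{1/2}.$$

Thus the step replaces $V/(4q)$ by its square root. Starting from $V=4q\,2^{8g}$, we reach $V\le8q$ after $J'=\lceil\log_2(8g)\rceil$ steps.

Since $J+J'\le2\log_2g+5$, the final number of terms is at most $\ell(4q)^{J+J'}\le\bar k$. This proves (3.1).

*Cost.* In step $j$ of the first sequence, digit extraction and Horner's rule take $O(p_j)$ operations for each coordinate of each new term. By (A.2), the step takes $O\{m\ell(4q)^j\}$ operations. In the second sequence each new term takes $O(m)$. Summing these geometrically increasing bounds gives $O(m\bar k)$.

Finally, $\kappa_u$ has $O(qgp_j^2)=O(qg\ell)$ digits in the first sequence and $O(qg)$ in the second. Each $w_i$ is a product of $O(\log g)$ such numbers. ∎

## APPENDIX B: Proofs of Theorems 1 and 2

*Interpolation error.* When $d=1$ we have $\lambda_j(z)=\prod_{i\ne j}(Dz-i)/(j-i)$. The absolute values of its coefficients sum to at most $(2D)^{D-1}/\{j!\,(D-1-j)!\}$. Summing over $j$ gives $4^{D-1}D^D/D!\le11^D$. Taking products, we obtain in any dimension

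$$\sum_{j,\beta\in\mathcal I}|\lambda_{j\beta}|\le B^D. \tag{B.1}$$

By (3.1) and (3.4), an observation $x_0+\rho z$ contributes exactly

$$\tilde\lambda_j(z)=\sum_{\beta\in\mathcal I}\lambda_{j\beta}F_\beta\{y(z)\}$$

to $N_{x_0,j}$. By (3.2), (B.1) and the choice of $\ell$,

$$\sum_j|\tilde\lambda_j(z)-\lambda_j(z)|\le2^{-D}. \tag{B.2}$$

Let $\phi$ be entire, and let $\|\phi\|_*$ be its maximum modulus on the polydisc $|z_i|\le2B$. By Cauchy's inequalities, the coefficient of $z^\beta$ has modulus at most $(2B)^{-|\beta|}\|\phi\|_*$. The terms with $\beta\notin\mathcal I$ therefore contribute at most $d2^d(2B)^{-D}\|\phi\|_*$ on $[0,1]^d$.

Interpolation reproduces the other terms, and $\sum_j|\lambda_j(z)|\le B^D$ by (B.1). So the interpolation error is at most $d2^{d+1-D}\|\phi\|_*$. Adding (B.2) gives

$$\Big|\phi(z)-\sum_j\tilde\lambda_j(z)\phi(j/D)\Big|\le d\,2^{d+2-D}\|\phi\|_*,\qquad z\in[0,1]^d. \tag{B.3}$$

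The same bound holds with $\lambda_j$ in place of $\tilde\lambda_j$.

*Proof of (3.6).* Fix $x$ and a block $x_0$, and put $u=(x-x_0)/h$. Take $\phi(z)=K(u-\zeta)$ with $\zeta=\rho z/h$. Since $\rho\le hL^{1/2}$, we have $|\zeta|^2\le4dB^2L$ on the polydisc. There,

$$(2\pi)^{d/2}|\phi(z)|\le\exp(-\tfrac12|u|^2+|u||\zeta|+\tfrac12|\zeta|^2)\le\exp(-\tfrac14|u|^2+6dB^2L).$$

By (3.3) and (B.3), the contribution of one observation in this block to $n\{\tilde f(x)-\hat f(x)\}$ has modulus at most

$$\epsilon h^{-d}(2\pi)^{-d/2}\exp\{-|x-x_0|^2/(4h^2)\}.$$

This function has supremum at most $\epsilon h^{-d}$ and $L^2$ norm at most $\epsilon h^{-d/2}$. The triangle inequality gives (3.6).

*Proof of (3.5).* We have $L\le D\le CL$, so the grid has $(D/\rho)^d\le CM_0$ points. Since $b\le2D^{1/r}$, the number of counters in one block is

$$(8q+1)^m\le(8mb)^m\le(16dr)^{dr}D^d\le\omega(L)D^d.$$

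Also $\log(4q)\le C(\log L)^{1/2}$, $\ell\le CL$ and $g\le C\log L$. Lemma 1 now gives $k\le\bar k\le L\,\omega(L)$.

*Operation count.* Lifting one observation takes $O(mb)$ operations, and binning it takes $O(m\bar k)$.

Both sums defining $N_{x_0,j}$ are tensor products of univariate transformations, and can be applied one axis at a time. As $b\le8q+1$, the inner sums take $O\{mb(8q+1)^m\}$ operations for each block. The outer sums take $O(D^{d+1})$. The total over all blocks is at most $M_0L\,\omega(L)$.

The weights $w_i$ and the univariate matrices are computed once, in at most $L^2\omega(L)$ operations. This is within the same bound, since $M_0\ge L$. Theorem 1 is proved.

*Proof of Theorem 2.* Use the same rule with $h=L^{1/2}/H$, so that $\rho\le L/H$ and $M_0\le(2H)^d$. For $\phi(z)=\exp\{2\pi\mathrm i\,\nu\cdot(x_0+\rho z)\}$ we have

$$\|\phi\|_*\le\exp(4\pi dBL)\le\exp(6dB^2L).$$

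The error in (B.3) is therefore at most $\epsilon$.

Let column $l$ of $S$ hold the contributions of $X_l$ to the counters. Let $\Psi$ be the map from counters to grid counts in (3.4), followed by the Fourier sum over the grid. The grid is equally spaced with at most $CH$ points on each axis, so that sum takes $CH^d\log H$ operations by the fast Fourier transform. Each of these stages can be transposed at the same cost. ∎

## APPENDIX C: Proof of Theorem 3

We use two published results.

**Remez inequality** (Brudnyi and Ganzburg, 1973). *If $E\subset[0,1]^d$ has volume $\mu>0$ and the polynomial $p$ has total degree at most $t$, then $\sup_{[0,1]^d}|p|\le(4d/\mu)^t\sup_E|p|$.*

**Spread lemma** (Frankston, Kahn, Narayanan, and Park, 2021, sharpening Alweiss, Lovett, Wu, and Zhang, 2021). *There is an absolute constant $C_0\ge2$ with the following property. Let $\mathcal A$ be a random subset of a finite set, with $|\mathcal A|\le k$. Suppose that $\mathcal A$ is $R$-spread, meaning that $\Pr(\mathcal S\subset\mathcal A)\le R^{-|\mathcal S|}$ for every $\mathcal S$. Let $W$ contain each element independently with probability $\theta\ge C_0R^{-1}\log(2k)$. Then, with probability at least $\frac12$, $W$ contains a set in the support of the law of $\mathcal A$.*

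### C.1. *Preliminaries*

Change scale so that the bandwidth is $1$ and the data lie in $\Omega=[0,h^{-1}]^d$. Write $\|\cdot\|$ for the norm of $L^2(\mathbf R^d)$, and put

$$\xi(x)=K(\cdot-x),\qquad \tilde\xi(x)=\sum_iw_i(x)\psi_{a_i(x)},\qquad \psi_0=E\{\xi(X)-\tilde\xi(X)\}.$$

Note that $\|\xi(x)\|\le1$. Retaining only the variance term in (4.1), and using $f\ge f_0$, gives

$$\int_\Omega\|\xi(x)-\tilde\xi(x)-\psi_0\|^2\,dx\le\epsilon^2h^{-d}. \tag{C.1}$$

Hence the set $G$ on which $\|\xi-\tilde\xi-\psi_0\|\le2\epsilon$ occupies at least three quarters of $\Omega$.

Divide $\Omega$ into $\lceil h^{-1}\rceil^d$ equal cells, whose side lies between $\frac12$ and $1$. Call a cell *good* if $G$ occupies at least half of it. At least half the cells are good, and each good cell meets $G$ in a set of volume at least $2^{-d-1}$.

In the rest of this appendix $D$ denotes an arbitrary positive integer.

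**Lemma 2.** *There is a constant $c_1\in(0,1)$, depending only on $d$, with the following property. If $U\subset L^2(\mathbf R^d)$ is a subspace of dimension less than $D^d$, and $E$ is a subset of a unit cube with volume at least $\mu>0$, then*

$$\sup_{x\in E}\operatorname{dist}\{\xi(x),U\}\ge(c_1\mu/D)^{dD}.$$

*Proof.* By translation we may take the cube to be $[0,1]^d$. The generating function of the orthonormal Hermite functions $\eta_\beta$ gives

$$\langle\xi(x),\eta_\beta\rangle=(4\pi)^{-d/4}e^{-|x|^2/4}(2^{|\beta|}\beta!)^{-1/2}x^\beta.$$

Choose a unit vector $\sum_{\beta\in\mathcal I}u_\beta\eta_\beta$ orthogonal to $U$. On the cube we then have $\operatorname{dist}\{\xi(x),U\}\ge c|p(x)|$, where

$$p(x)=\sum_{\beta\in\mathcal I}u_\beta(2^{|\beta|}\beta!)^{-1/2}x^\beta.$$

Some $|u_\beta|$ is at least $D^{-d/2}$, so some coefficient of $p$ has modulus at least $(2D)^{-dD/2}$. Since $p=\sum_jp(j/D)\lambda_j$, (B.1) gives

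$$\sup_{[0,1]^d}|p|\ge B^{-D}(2D)^{-dD/2}.$$

Now apply the Remez inequality with $t=dD$. ∎

### C.2. *Proof of Parts* (i) *and* (ii)

For (ii), take a good cell. Some address vector is used on a subset $E$ of $G$ in that cell with volume at least $2^{-d-1}/P$. Let $U$ be spanned by $\psi_0$ and the $k$ corresponding functions $\psi_j$, and put $D=\lfloor(k+1)^{1/d}\rfloor+1$.

On $E$ the distance from $\xi(x)$ to $U$ is at most $2\epsilon$. Lemma 2 therefore gives $L\le CD\log(2PD)$. Whether or not $D\le L$, it follows that $D\ge cL/\log(PL)$. Since $D\le3k^{1/d}$, this proves (ii).

The same argument, with $U$ spanned by $\psi_0,\dots,\psi_M$, gives $M\ge c(L/\log L)^d$. To finish (i) we must show that $M\ge c(L^{1/2}/h)^d$.

By (C.1), the operator $\phi\mapsto K*\phi$ on $L^2(\Omega)$ is within squared Hilbert–Schmidt distance $\epsilon^2h^{-d}$ of an operator of rank at most $M+1$. Put $J=\lfloor(L/d)^{1/2}/(\pi h)\rfloor$. Consider the span of the functions $\prod_i\sin(\pi h\nu_ix_i)$ for $1\le\nu_i\le J$, extended by zero outside $\Omega$.

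Every $\phi$ in this span satisfies $\|\nabla\phi\|^2\le L\|\phi\|^2$. The squared Fourier transform of $K$ is $e^{-|t|^2}$, so Plancherel's identity and Jensen's inequality give $\|K*\phi\|^2\ge\epsilon\|\phi\|^2$.

The operator of low rank vanishes on a subspace of this span of dimension at least $J^d-M-1$. Hence

$$(J^d-M-1)\,\epsilon\le\epsilon^2h^{-d}.$$

For large $L$ this gives the required bound.

### C.3. *Proof of Part* (iii)

We may assume that $k\le L$. The plan is to find many points whose kernels are well separated in the sense of linear independence, but which between them use few counters.

*Separated cells.* Sort the good cells according to their indices modulo $\lceil8L^{1/2}\rceil+2$, and keep the largest class. This gives

$$T\ge\max(1,\,c\,h^{-d}L^{-d/2})$$

good cells at mutual distances exceeding $4L^{1/2}$.

For $x$ in one of these cells, let $\xi^*(x)$ equal $\xi(x)$ within distance $2L^{1/2}$ of the cell, and zero elsewhere. Then $\|\xi^*(x)-\xi(x)\|\le\epsilon$, and vectors $\xi^*(x)$ from different cells are orthogonal. Put

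$$N=4(s+4),\quad D=\lceil N^{1/d}\rceil,\quad \theta=\frac{T}{T+NkM},\quad R=\frac{2C_0\log(2k)}{\theta},$$

$$\mu=2^{-d-1}R^{-k},\qquad \Delta=\{c_1\mu/(4D)\}^{dD}.$$

We shall prove that

$$\Delta^2\le12N\epsilon. \tag{C.2}$$

This is clear if $\Delta\le2\epsilon$, so assume that $\Delta>2\epsilon$.

*Cores.* Let $\mathcal A(x)=\{(i,a_i(x)):1\le i\le k\}$, a subset of a set with $kM$ elements. For the $t$th selected cell, let $Z$ be uniform on its intersection with $G$. Choose a maximal set $\mathcal C_t$ satisfying

$$\Pr\{\mathcal C_t\subset\mathcal A(Z)\}\ge R^{-|\mathcal C_t|}.$$

The empty set satisfies this inequality, so $\mathcal C_t$ exists, and $|\mathcal C_t|\le k$.

Let $E_t$ be the set of points $x$ of $G$ in the cell for which $\mathcal C_t\subset\mathcal A(x)$. Its volume is at least $\mu$. By maximality, $\mathcal A(x)\setminus\mathcal C_t$ is $R$-spread when $x$ is uniform on $E_t$. It is consequently $(R/2)$-spread when $x$ is uniform on any subset of $E_t$ having at least half its volume.

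*Selection of points.* Let $W_1,\dots,W_N$ be independent random sets, each containing each of the $kM$ pairs independently with probability $\theta$. We choose points in $N$ rounds, using $W_j$ for all cells in round $j$.

At the start of a round, let $U_t$ be the span of the vectors $\xi^*(x)$ for the points already chosen in cell $t$. Its dimension is less than $N\le D^d$. By Lemma 2, the set

$$E_t'=\{x\in E_t:\operatorname{dist}(\xi(x),U_t)\ge\Delta\}$$

has at least half the volume of $E_t$. By the spread lemma, with conditional probability at least $\frac12$ there is an $x\in E_t'$ with $\mathcal A(x)\setminus\mathcal C_t\subset W_j$. If so, we choose one such point.

Let $n_t\le N$ be the final number of points chosen in cell $t$. Then $\sum_tn_t$ has mean at least $NT/2$, and $\sum_j|W_j|$ has mean at most $T$. We may therefore fix an outcome for which

$$\tfrac12\sum_tn_t-\sum_j|W_j|\ge NT/4-T=(s+3)T. \tag{C.3}$$

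*A subspace close to all the points.* For $x\in E_t$, the part of $\tilde\xi(x)$ coming from pairs in $\mathcal C_t$ lies in a fixed space of dimension at most $s+1$. Indeed, the pairs with constant weights together contribute one fixed vector, and there are at most $s$ others.

Let $U$ be spanned by these $T$ spaces, by $\psi_0$, and by the functions $\psi_a$ with $(i,a)\in\bigcup_jW_j$ for some $i$. By (C.3),

$$\dim U\le1+(s+1)T+\sum_j|W_j|\le\tfrac12\sum_tn_t-T. \tag{C.4}$$

Every chosen point lies in $G$ and has $\tilde\xi(x)+\psi_0\in U$. Summing over the chosen points, we obtain

$$\sum\operatorname{dist}\{\xi^*(x),U\}^2\le9\epsilon^2NT. \tag{C.5}$$

*Comparison of dimensions.* In cell $t$, each chosen $\xi^*(x)$ is at distance at least $\Delta-\epsilon\ge\Delta/2$ from the span of its predecessors. The Gram matrix of these vectors therefore has determinant at least $(\Delta/2)^{2n_t}$. Its eigenvalues are at most $N$, so at least $n_t/2$ of them are at least $(\Delta/2)^4/N$.

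The Gram matrix of all the chosen vectors is block diagonal. By (C.4), at least $\dim U+T$ of its eigenvalues are at least $(\Delta/2)^4/N$. The sum of squared distances to $U$ is at least the sum of all but the largest $\dim U$ eigenvalues. So the left side of (C.5) is at least $T(\Delta/2)^4/N$, which proves (C.2).

Taking logarithms in (C.2), and using $D\le C(s+1)^{1/d}$ and $s\le k$, gives

$$L\le C\,(s+1)^{1/d}\,k\log R.$$

Finally, $k\le L$ and the lower bound on $T$ imply that $\log R\le C\log(L+Mh^d)$. This proves (iii). ∎
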